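# Limits of Intersecting Reachable Tubes for Linear Systems under Convex Signal Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tube-based temporal logic tree of Yu et al. handles a conjunction by intersecting one reachable tube per conjunct. This paper determines how far that rule can be improved for controllable discrete-time linear systems $(A,B)$ and conjunctions of bounded "always" tasks with convex predicates. We allow one tube for every $k$ conjuncts, and ask by what factor the input set must grow so that the task is satisfiable from every state of the intersection. Without disturbances, some $k$ gives a factor independent of the task if and only if $B$ has full row rank and the eigenvalues of $A$ on the unit circle are semisimple. The least such $k$ is exactly
$$2^{n_c-1}(n_u+1)(2n_s+n_u+2)-n_u,$$
where $n_s,n_c,n_u$ count the eigenvalues inside, on and outside the unit circle. If $B$ has full row rank and the largest Jordan block on the circle has size $r$, then for every fixed $k$ at least this number the factor is $\Theta(T^{r-1})$ at horizon $T$. The upper bounds hold for bounded disturbances of any size, and the lower bounds persist under small ones.

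**Keywords:** signal temporal logic, temporal logic tree, reachability analysis, recursive feasibility, Helly-type theorems

## 1 Introduction

### 1.1 Motivation and Related Work

Robotic tasks are often written as long lists of timed requirements in signal temporal logic (STL) (Maler and Nickovic, 2004). It is attractive to analyse each requirement once and combine the results online. Building on Chen et al. (2018) and Gao et al. (2022), Yu et al. (2021) do this with the tube-based temporal logic tree (tTLT). Its conjunction nodes intersect reachable tubes, and its controller intersects the corresponding control sets. Their Theorem 5.1 asserts that this controller never runs out of inputs if the formula is robustly satisfiable and the initial state lies in the root.

An intersection of tubes may contain states from which the requirements cannot be met together. Yu et al. note this in their Proposition 3.2. Jiang et al. (2024) study it as the *leaking corner* issue and give a test for whether a tree is affected. Other work gives exact decompositions of value functions for certain composite tasks (Hirsch et al., 2026), or certifies that several barrier constraints admit a common input (Mousavi et al., 2026). These results leave open how many requirements must be analysed jointly before the leak can be covered by a bounded amount of extra input.

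This is a Helly-type question, and two cases are classical. For $x_{t+1}=u_t$ in $\mathbb R^n$, the answer $n+1$ comes from Helly's theorem. For $x_{t+1}=x_t+u_t$, it is a Lipschitz selection problem. Fefferman and Shvartsman (2018) proved that such problems are decided, up to a constant, by their subproblems of size $2^n$, and this number is optimal (Shvartsman, 2002). Their theorem measures all displacements in one norm, whereas a general matrix distorts the norm without bound over time. To our knowledge, neither the linear systems that obey such a principle nor their optimal numbers have been determined.

### 1.2 Main Contributions and Organization

We consider controllable linear systems and conjunctions of bounded "always" formulas with convex predicates. A tree of *order* $k$ has one tube for every set of at most $k$ conjuncts, so the tTLT has order one. Its *reserve* is the factor by which the input set must be enlarged to make the task satisfiable from every state of the root. The contributions are as follows.

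1. For fully actuated systems with semisimple eigenvalues on the unit circle, whose input dominates the disturbance, we find the least order $k^*$ with bounded reserve (Theorems 4.1 and 4.2). It is linear in the number of stable modes, quadratic in the number of unstable modes, and exponential in the number of marginal modes. It can exceed $2^n$.
2. For fully actuated systems whose input dominates the disturbance, we find the exact growth of the reserve with the horizon at every fixed order $k\ge k^*$ (Theorems 4.1 and 5.2).
3. For every underactuated system, every order and all sufficiently small disturbances, the online algorithm can reach a state from which no input of any size completes the task (Theorem 5.1).

The lower bounds in items 2 and 3 hold under both hypotheses of Theorem 5.1 of Yu et al. That theorem is therefore false as stated, and Example 5.1 gives a two-step counterexample.

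We use the theorem of Fefferman and Shvartsman to obtain a non-optimal order. The idea of then lowering the order by means of a tree on the constraints, and the doubling example for marginal modes, go back to Shvartsman (2002). The description of stable and unstable motions is the usual exponential dichotomy (Coppel, 1978). The main new step is Lemma 3.1, which accounts for the interaction of the three kinds of modes.

Section 2 states the problem. Section 3 proves a Helly-type theorem, from which Section 4 derives the least order. Section 5 treats the online algorithm. Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $K\ominus W=\{y:y+W\subseteq K\}$. Euclidean norms are denoted by $|\cdot|$, and $\|\beta\|=\max_i|\beta_i|$. The indicator vector of a set $X$ is $\mathbf 1_X$. The relation $f\lesssim g$ means $f\le Cg$, where $C$ depends only on the system unless stated otherwise.

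## 2 Preliminaries and Problem Formulation

### 2.1 System dynamics

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in U,\quad w_t\in W. \tag{1}$$
Throughout, $(A,B)$ is controllable, $U$ and $W$ are compact and convex, $0\in\operatorname{int}U$, and $0\in W$. The system is *fully actuated* if $\operatorname{rank}B=n$. Some lower bounds use the following condition.

**Assumption 2.1.** The system is fully actuated and $-AW\subseteq\operatorname{int}(BU)$.

Split $\mathbb R^n=E^s\oplus E^c\oplus E^u$ according to the eigenvalues of $A$ inside, on and outside the unit circle. Let $n_s,n_c,n_u$ be the dimensions, and mark components by superscripts. Put $E^h=E^s\oplus E^u$, $h=n_s+n_u$ and $c=n_c$. Let $r$ be the size of the largest Jordan block on the unit circle, with $r=1$ if there is none.

Fix an inner product and $\lambda\in(0,1)$ such that the three spaces are orthogonal, $|A|\le\lambda$ on $E^s$, and $|A^{-1}|\le\lambda$ on $E^u$. If $r=1$, we also make $A$ an isometry of $E^c$. Define
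$$k^*=1+\sum_{\ell=0}^{n_u}\bigl(2^{c}(h+1-\ell)-1\bigr)=2^{n_c-1}(n_u+1)(2n_s+n_u+2)-n_u. \tag{2}$$

### 2.2 Signal temporal logic and reachable tubes

**Definition 2.1.** A *convex task* of horizon $T$ is a finite conjunction $\varphi=\bigwedge_i\mathsf G_{J_i}\mu_i$. Here $J_i\subseteq[0,T]$ is an integer interval, and $\mu_i$ holds exactly on a closed convex set $K_i$. Conjunct $i$ requires $x_t\in K_i$ for all $t\in J_i$.

These tasks belong to the fragment of Yu et al. As in that paper, a policy is a time-dependent state feedback. For a set $I$ of conjuncts, let $\mathbb S_I^\gamma(\tau)$ be the set of states at time $\tau$ from which some policy with values in $\gamma U$ meets all requirements of $I$ at times $t\ge\tau$, for every disturbance. We write $\mathbb S^\gamma_\varphi$ when $I$ contains all conjuncts.

**Definition 2.2.** The *root tube* and the *control set* of order $k\ge1$ are
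$$\mathbb X^k(t)=\bigcap_{|I|\le k}\mathbb S^1_I(t),\qquad \mathbb U^k(x,t)=\{u\in U: Ax+Bu+W\subseteq\mathbb X^k(t+1)\}.$$
The *online algorithm* applies any $u_t\in\mathbb U^k(x_t,t)$, and stops if this set is empty.

For $k=1$, these are the root of the tTLT and the control set produced by Algorithms 9 and 10 of Yu et al.

### 2.3 Problem formulation

**Definition 2.3.** The *reserve* $\Lambda_k(T)$ is the infimum of the $\gamma\ge1$ such that $\mathbb X^k(t)\subseteq\mathbb S^\gamma_\varphi(t)$ for all $t$ and all convex tasks of horizon $T$. The *online reserve* $\Lambda_k^{\rm on}(T)$ is defined likewise, but only requires $x_t\in\mathbb S_\varphi^\gamma(t)$ for states that the online algorithm can reach from some $x_0\in\mathbb S_\varphi^1(0)$. We set $\inf\emptyset=\infty$.

Since $\mathbb S_\varphi^1(0)\subseteq\mathbb X^k(0)$, such an $x_0$ satisfies both hypotheses of Theorem 5.1 of Yu et al. Moreover, $\Lambda_k^{\rm on}\le\Lambda_k$.

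**Problem 2.1.** For which systems and orders is the reserve bounded in $T$? When it is unbounded, how fast does it grow?

For fully actuated systems, the disturbance can be removed from the problem. Define the *effort* of a sequence $y$ as $\sup_t|y_{t+1}-Ay_t|$.

**Lemma 2.1.** *Let the system be fully actuated. Call a sequence $(y_t)_{t\ge\tau}$ safe for $I$ if $y_t\in K_i\ominus W$ whenever $i\in I$, $t\in J_i$ and $t>\tau$.*

*(i) If $x\in\mathbb S^\gamma_I(\tau)$, then some safe sequence with $y_\tau=x$ has effort $\lesssim\gamma$.*

*(ii) Let $y$ be safe with effort $e$, and let $x\in y_\tau+W$ meet the requirements of $I$ at time $\tau$. Then $x\in\mathbb S_I^\gamma(\tau)$ for some $\gamma\lesssim1+e$. Under Assumption 2.1, there is $\delta>0$, depending only on the system, such that $\gamma=1$ works whenever $e\le\delta$.*

*Proof.* For (i), run the policy with zero disturbance. The last disturbance before time $t$ could have been any point of $W$, so $y_t+W\subseteq K_i$.

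For (ii), choose $u_t$ with $Bu_t=y_{t+1}-Ax_t$. Then $x_t\in y_t+W$ for all $t$, and $Bu_t\in(y_{t+1}-Ay_t)-AW$. ∎

A *constraint* is a pair $(t,K)$ with $t\in\mathbb N$ and $K$ closed and convex. A sequence *meets* it if $y_t\in K$. To turn constraints into a task, we give each one a conjunct with interval $[t,t]$ and set $K+W$. By separation, $(K+W)\ominus W=K$. Hence the safe sequences are those that meet the constraints after time $\tau$.

## 3 A Helly-Type Theorem for Linear Dynamics

This section works with a normal form for sequences of bounded effort.

**Definition 3.1.** A *$\gamma$-path* is a sequence $(z_t,\eta_t)\in\mathbb R^c\times E^h$ for which there is $\xi\in E^u$ such that
$$|z_{t+1}-z_t|\le\gamma,\qquad|\eta_t-A^t\xi|\le\gamma\qquad(t\ge0).$$

### 3.1 A first bound

We use two published results.

- *Helly's theorem.* Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
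- *Fefferman and Shvartsman (2018, Theorem 1.2).* Assign a nonempty compact convex subset of $\mathbb R^c$ to each point of a pseudometric space. If every restriction to at most $2^c$ points has a $1$-Lipschitz selection, then the whole assignment has a $C(c)$-Lipschitz selection. For $c=0$ this is trivial.

**Proposition 3.1.** *Let $k_0=(n_u+1)2^c(h+1)$, and consider finitely many constraints with compact sets. If every $k_0$ or fewer are met by a $1$-path, then all are met by a $\gamma$-path with $\gamma\lesssim1$.*

*Proof.* For a given subfamily, the vectors $\xi$ of the $1$-paths that meet it form a convex set. By Helly's theorem in $E^u$, a single $\xi$ works for all subfamilies of size at most $2^c(h+1)$. Fix this $\xi$.

A *packet* is a nonempty set of at most $h+1$ constraints with a common time $t$. Assign to it the compact convex set of all $z$ such that $(z,\eta)$ lies in each of its sets for some $\eta$ with $|\eta-A^t\xi|\le1$. Let the distance between two packets be the difference of their times.

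Any $2^c$ packets have a $1$-Lipschitz selection, so there is a $C(c)$-Lipschitz selection on all packets. Packets with the same time $t$ receive the same value $z_t$. For each such $t$, Helly's theorem in $E^h$ gives $\eta_t$ with $|\eta_t-A^t\xi|\le1$ such that $(z_t,\eta_t)$ meets all constraints at time $t$. At the other times, extend $z$ piecewise linearly and put $\eta_t=A^t\xi$. ∎

### 3.2 Splitting a certificate of infeasibility

To lower $k_0$ to $k^*$, we show that a separating functional involving more than $k^*$ constraints splits into two that involve fewer.

Consider $N$ *items*, where item $i$ has a time $t_i$ and a vector $q_i=(a_i,b_i)\in\mathbb R^c\times E^h$. Let $M$ be the adjoint of $A|_{E^u}$. For $\beta\in\mathbb R^N$, put
$$a(\beta)=\sum_i\beta_ia_i,\qquad b_t(\beta)=\sum_{i:\,t_i=t}\beta_ib_i,\qquad P(\beta)=\sum_tM^t\,b_t(\beta)^u,$$
$$\operatorname{cost}(\beta)=\sum_t|b_t(\beta)|+\sum_t\Bigl|\sum_{i:\,t_i\le t}\beta_ia_i\Bigr|. \tag{3}$$
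Call $\beta$ *closed* if $a(\beta)=0$ and $P(\beta)=0$. Summation by parts gives
$$\sup_{\gamma\text{-paths}}\ \sum_i\beta_i\,q_i\cdot(z_{t_i},\eta_{t_i})=\begin{cases}\gamma\operatorname{cost}(\beta)&\text{if $\beta$ is closed},\\ \infty&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 3.1.** *Suppose that $N>k^*$, the all-ones vector $\mathbf 1$ is closed, and $\operatorname{cost}(\mathbf 1)\le1$. Then there is a closed $\beta\ne0$ with a zero entry such that $\operatorname{cost}(\beta)\le C\|\beta\|$, where $C$ depends only on $N$ and $\lambda$.*

*Proof.* In this proof, implied constants depend only on $N$ and $\lambda$. We run a construction with at most $N$ stages and stop if it produces a vector as in the statement. Assuming that it never does, we show $N\le k^*$. In particular, we may use the following for each space that we construct.

> $(\star)$ A linear space of closed vectors on which $\operatorname{cost}(\beta)\lesssim\|\beta\|$ has dimension at most $1$. It has dimension $0$ if all its vectors vanish at some fixed item.

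*Step 1: Basic estimates.* Define $\operatorname{cost}_\tau(\beta)$ by subtracting $a(\beta)$ from the last inner sum in (3) for every $t\ge\tau$. This is a seminorm, and it equals $\operatorname{cost}(\beta)$ when $a(\beta)=0$. It satisfies
$$\operatorname{cost}_\sigma(\beta)\le\operatorname{cost}_\tau(\beta)+|\sigma-\tau|\,|a(\beta)|. \tag{5}$$
If $\beta$ is supported on times at most $\sigma-D$, where $D\ge0$, then for every $\tau$
$$|M^{-\sigma}P(\beta)|\le\lambda^D\operatorname{cost}_\tau(\beta). \tag{6}$$

A *group* is the set of all items at one time. Split the set of all items at a largest gap between consecutive groups, and repeat in both parts until only groups remain. The nodes of the resulting binary tree are called *clusters*. Every non-root cluster $X$ satisfies
$$|a(\mathbf 1_X)|\le2,\qquad\operatorname{cost}_\tau(\mathbf 1_X)\lesssim1\quad\text{for all $\tau$ in the time span of the parent of $X$}. \tag{7}$$

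To see this, let $g\ge1$ be the gap at which the parent is split. The parent spans at most $Ng$ steps, and each gap adjacent to $X$ has length at least $g$. The sums $f_t=\sum_{t_i\le t}a_i$ satisfy $\sum_t|f_t|\le1$, are constant across gaps, and vanish before the first time and from the last time on. Their values $f_-$ and $f_+$ just before and just after $X$ therefore have norm at most $1/g$. The partial sums of $\mathbf 1_X$ equal $f_t-f_-$ within $X$, and $a(\mathbf 1_X)=f_+-f_-$. Finally, $\sum_t|b_t(\mathbf 1_X)|\le1$ because $X$ is a union of groups. This proves (7).

*Step 2: The invariant.* We process the items from left to right in stages, with a counter $\ell$ that starts at $0$. Each stage ends with a cluster $F$. After it, we will have a time $\tau$ of $F$ and a space $V$ of vectors supported on processed items such that
$$\dim V\ge c+\ell,\qquad\operatorname{cost}_\tau(\beta)\lesssim\|\beta\|+|a(\beta)|\quad(\beta\in V). \tag{8}$$
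The closed vectors of $V$ form a space of dimension at least $\ell-n_u$. By $(\star)$,
$$\ell\le n_u+1,\qquad\text{and }\ell\le n_u\text{ if unprocessed items remain}. \tag{9}$$

Suppose $X$ is an unprocessed cluster whose parent contains $F$. By (7), adding $\mathbf 1_X$ to $V$ preserves the estimate in (8) and raises the dimension by one. Here and below we use that summands of $\beta$ with disjoint supports have norm at most $\|\beta\|$.

At the start of a stage, put $H=h+1-\ell$. By (9), $H\ge1$.

*Step 3: A space at each group.* Let $v$ be an unprocessed group with $j$ items at time $\sigma$. We claim that there is a space $R_v$ of vectors supported on $v$ such that
$$\dim R_v\ge1+\max(0,j-H),\qquad\operatorname{cost}_\sigma(\beta)=|b_\sigma(\beta)|\lesssim\|\beta\|+|a(\beta)|\quad(\beta\in R_v). \tag{10}$$

Fix one item of $v$. It suffices to find a space of dimension at least $j-H$ whose vectors vanish at this item and satisfy $|b_\sigma(\beta)|\lesssim|a(\beta)|$. We can then add $\mathbf 1_v$, because $|a(\mathbf 1_v)|\le2$, $|b_\sigma(\mathbf 1_v)|\le1$, and its coefficient is the entry of $\beta$ at the fixed item.

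In the first stage, impose the $h$ equations $b_\sigma(\beta)=0$. The dimension is then at least $j-1-h=j-H$.

In a later stage, consider $\beta=\beta'+\beta''$, where $\beta'\in V$, and $\beta''$ is supported on $v$ and vanishes at the fixed item. Impose the $c+h$ equations
$$a(\beta)=0,\qquad b_\sigma(\beta'')=-M^{-\sigma}P(\beta'). \tag{11}$$
The solutions are closed. They form a space of dimension at least $(c+\ell)+(j-1)-(c+h)=j-H$.

Let $\alpha=|a(\beta'')|=|a(\beta')|$, and let $D\ge1$ be the time from the end of $F$ to $\sigma$. The gap after $F$ is at least as long as every gap inside $F$, so $|\sigma-\tau|\lesssim D$. By (5), (6) and (8),
$$|b_\sigma(\beta'')|\lesssim\lambda^D(\|\beta\|+\alpha),\qquad\operatorname{cost}(\beta)\lesssim\|\beta\|+D\alpha.$$
A nonzero solution with $D\alpha\le\|\beta\|$ would be a vector as in the statement. Hence every nonzero solution has $\|\beta\|<D\alpha$. It follows that $\beta\mapsto\beta''$ is injective and that
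$$|b_\sigma(\beta'')|\lesssim\lambda^D(D+1)\alpha\lesssim\alpha.$$
This proves (10).

*Step 4: One stage.* Give an unprocessed group with $j$ items the *height* $\max(0,j-H)$. The height of any other unprocessed cluster is one more than the larger height of its children. By induction, a cluster of height $p$ has at most $2^pH$ items.

Suppose that some unprocessed cluster has height at least $c$. Among such clusters, let $F'$ be the smallest of those that end earliest. Then $F'$ is a group or has height exactly $c$.

Partition the unprocessed items before $F'$ into maximal clusters, called *pieces*, and let $m$ be their number. Each piece has height less than $c$, so it has at most $2^{c-1}H$ items. By maximality, its parent contains $F$ or $F'$. The stage processes the pieces and $F'$.

Build a space $V_0$ as follows. Add to $V$ the indicators of the pieces whose parent contains $F$, pass to the kernel of $a$, and add the indicators of the other pieces. In the first stage, $V_0$ is just the span of the indicators of the pieces. In both cases $\dim V_0\ge\ell+m$.

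Now let $v$ be a group with $j$ items at time $\sigma$ and at depth $d$ below $F'$. Let $X_1,\dots,X_d$ be the siblings of the clusters on the way down from $F'$ to $v$. Add their indicators to $V_0$ to obtain $V_v$. By (7) and (8),
$$\dim V_v\ge\ell+m+d,\qquad\operatorname{cost}_\sigma(\beta)+|a(\beta)|\lesssim\|\beta\|\quad(\beta\in V_v). \tag{12}$$

We use (12) for two choices of $v$. First, descend always to a child of larger height, so that $d+\max(0,j-H)\ge c$. By (10) and (12), the space $V_v+R_v$ satisfies (8) for the cluster $F'$, the time $\sigma$ and the new counter $\ell+m+1$. Then (9) gives $m\le n_u-\ell\le H-1$.

Second, let $v$ be the last group of $F'$. Impose (11) with $\beta'\in V_v$ and with $\beta''$ arbitrary on $v$. All of $\beta'$ lies before time $\sigma$. By (6) and (12), the solutions are therefore closed vectors with $\operatorname{cost}(\beta)\lesssim\|\beta\|$. Let $\epsilon=1$ if no item lies after $F'$, and $\epsilon=0$ otherwise. By $(\star)$, $j+\ell+m+d-(c+h)\le\epsilon$, that is,
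$$j\le H+(c-d)-(m+1)+\epsilon.$$
Here $d\le c$, and $X_p$ has height at most $c-p$. Since $H+(c-d)\le2^{c-d}H$,
$$|F'|\le(2^c-2^{c-d})H+j\le2^cH-(m+1)+\epsilon.$$
Using $m\le H-1$, the number of items processed in the stage is at most
$$2^{c-1}mH+2^cH-(m+1)+\epsilon\ \le\ \epsilon+\sum_{p=0}^{m}\bigl(2^c(H-p)-1\bigr). \tag{13}$$

*Step 5: Counting.* Suppose that items remain but no unprocessed cluster has height at least $c$. Then $c\ge1$. If there was no stage at all, then $N\le2^{c-1}(h+1)\le k^*$, and we are done.

Otherwise, the remaining items form $m$ maximal clusters, whose parents contain $F$. Adding their indicators to $V$ and applying $(\star)$ gives $\ell+m\le n_u+1$, so $m\le H$. The number of remaining items is thus at most
$$2^{c-1}mH\le\sum_{p=0}^{m-1}\bigl(2^c(H-p)-1\bigr). \tag{14}$$

The sums in (13) and (14) use distinct terms of the sum in (2), all of which are nonnegative. At most one stage has $\epsilon=1$. Hence $N\le k^*$. ∎

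**Theorem 3.1.** *Consider finitely many constraints. If every $k^*$ or fewer are met by a $1$-path, then all are met by a $\gamma$-path with $\gamma\lesssim1$.*

*Proof.* Choose a path for each subfamily of size at most $k^*$. Replace each set $K_i$ by the convex hull of the points at which the chosen paths meet it. The sets are now compact. Let $s_i$ be the support function of $K_i$.

Take $N$ of the constraints. The values of the $\gamma$-paths at their times form a symmetric set, which is the sum of a subspace and a compact convex set. By separation and (4), some $\gamma$-path meets these constraints if and only if
$$\sum_is_i(q_i)+\gamma\operatorname{cost}(\mathbf 1)\ge0 \tag{15}$$
for all $q_1,\dots,q_N$ for which $\mathbf 1$ is closed.

Let $N>k^*$, and suppose that every $N-1$ of the constraints are met by a $\gamma$-path. Fix such $q_i$ and a number $\theta>\operatorname{cost}(\mathbf 1)$. Apply Lemma 3.1 to the vectors $q_i/\theta$, and put
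$$\omega=\frac{\beta-(\min_i\beta_i)\mathbf 1}{\max_i\beta_i-\min_i\beta_i}.$$
The denominator is at least $\|\beta\|$, because $\beta$ has a zero entry. Both $\omega$ and $\mathbf 1-\omega$ are closed and nonnegative, have a zero entry, and have cost at most $(C+2)\theta$.

Apply (15) to $(\omega_iq_i)_i$ and to $((1-\omega_i)q_i)_i$, add the two inequalities, and let $\theta$ decrease to $\operatorname{cost}(\mathbf 1)$. This gives (15) for $(q_i)_i$ with $(2C+4)\gamma$ in place of $\gamma$.

Repeat the argument for $N=k^*+1,\dots,k_0$, and apply Proposition 3.1 after rescaling. ∎

## 4 The Least Order of a Tree with Bounded Reserve

**Theorem 4.1.** *If the system is fully actuated and $k\ge k^*$, then $\Lambda_k(T)\lesssim T^{r-1}$ for all $T\ge1$.*

*Proof.* By time invariance, it suffices to consider $x\in\mathbb X^k(0)$. This state meets the requirements at time $0$. Form the constraints
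$$\bigl(t,\ (K_i\ominus W)-A^tx\bigr),\qquad t\in J_i,\ t\ge1,$$
together with $(0,\{0\})$. By Lemma 2.1(i), every $k^*$ of them are met by a sequence from $y_0=0$ with effort $\lesssim1$. Write $e_t=y_{t+1}-Ay_t$. We may take $e_t=0$ for $t\ge T$.

*Step 1: Coordinates.* Take a Jordan basis of the complexification of $E^c$. In each chain $v_1,\dots,v_p$, where $v_1$ is the eigenvector, replace $v_j$ by $T^{p-j}v_j$. Let $|\cdot|_T$ be the norm in which the new basis is orthonormal. In this basis, $A$ is the sum of a unitary matrix and a commuting nilpotent matrix of norm at most $1/T$. Hence, uniformly in $T$,
$$|A^tz|_T\lesssim|z|_T\quad(|t|\le T),\qquad T^{1-r}|z|\lesssim|z|_T\lesssim|z|.$$
Identify $(E^c,|\cdot|_T)$ with $\mathbb R^c$, and use the coordinates $z_t=A^{-t}y_t^c$ and $\eta_t=y_t^s+y_t^u$. Constraints remain convex in these coordinates.

*Step 2: Paths.* Each of the above sequences is an $O(1)$-path. Indeed, $z_{t+1}-z_t=A^{-t-1}e^c_t$, and $y^s_t$ is bounded. With $\xi=\sum_{j\ge0}A^{-j-1}e^u_j$, the difference $y_t^u-A^t\xi=-\sum_{j\ge t}A^{t-j-1}e_j^u$ is bounded as well.

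By Theorem 3.1, a single $O(1)$-path meets all the constraints. For this path and $t<T$, we have $|e^s_t|+|e_t^u|+|e_t^c|_T\lesssim1$, so $|e_t|\lesssim T^{r-1}$. Continue it with $e_t=0$ for $t\ge T$, add $A^tx$, and apply Lemma 2.1(ii). ∎

**Theorem 4.2.** *Let Assumption 2.1 hold and let $r=1$. If $k<k^*$, then $\Lambda_k(T)\to\infty$ as $T\to\infty$.*

*Proof.* Let $N=k^*$. For each integer $\Delta\ge1$, we construct linear functionals $f_1,\dots,f_N$, each evaluated on a sequence at one positive time, with two properties.

- (a) Every sequence of effort $\gamma$ satisfies $|\sum_if_i|\lesssim\gamma$.
- (b) Each $i<N$ has a *witness*: a sequence from $y_0=0$ of effort $\lesssim1$, with $f_i=-\Delta$ and with $f_p=0$ for all other $p<N$.

The implied constants will not depend on $\Delta$.

These properties suffice. By (a), each witness has $f_N\ge\Delta-C$ for a constant $C$. Consider the constraints $f_i\ge0$ for $i<N$, and $f_N\ge\Delta-C$. The zero sequence meets all but the last, and witness $i$ meets all but the $i$th. Meeting all of them requires effort $\gtrsim\Delta-C$. Scale the constraints and witnesses by a fixed factor so that the witnesses have effort at most $\delta$. By Lemma 2.1, the corresponding task has $0\in\mathbb X^k(0)$, and the reserve that it needs is unbounded as $\Delta\to\infty$. Since $\Lambda_k$ is nondecreasing, the theorem follows.

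For the construction, fix an integer $g\ge1$ with $\lambda^{1-g}\ge\Delta$, and put $z_t=A^{-t}y^c_t$.

*Step 1: Marginal modes.* We build a *block* of $2^c$ functionals of $z$, with times in an interval $[g,L]$ and at least $g$ apart. It has two properties.

- The sum of the functionals is at most $3^c\sup_t|z_{t+1}-z_t|$ in absolute value.
- For each functional but the last, some sequence $z$ gives it the value $-\Delta$, gives the last one the value $\Delta$, and gives the rest the value $0$. This sequence has steps of size at most $1$ and vanishes outside $(0,L)$.

For $c=0$, take the zero functional at time $L=g$. To add a coordinate $z'$, place two blocks on $[0,L]$ and $[L,2L]$. Add $-z'/L$ to the last functional of the first, and $z'/L$ to the last functional of the second. The bound on the sum follows from $2\cdot3^{c-1}+1\le3^c$.

For a functional of the second block, use its old sequence with $z'=0$. For a functional of the first block, use its old sequence, or zero if it is the last, with $z'=\Delta L$ on $[0,2L]$. Add $\Delta L$ steps at each end for $z'$ to rise and fall, and shift the times accordingly.

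*Step 2: Unstable modes.* Place blocks $G_0,\dots,G_{n_u}$ on consecutive intervals. Let $\tau_j$ be the time of the last functional of $G_j$, and write $\tau_*=\tau_{n_u}$.

Starting from $O_0=\{0\}$, we choose vectors $\xi_j\in E^u$ for $j<n_u$ and put $O_{j+1}=O_j+\mathbb R\xi_j$. Let $\sigma_j=\tau_j-g+1$. First choose $\xi_j$ so that $A^{\sigma_j}\xi_j$ is a unit vector orthogonal to $A^{\sigma_j}O_j$. The distance from $A^{\tau_j}\xi_j$ to $A^{\tau_j}O_j$ is then at least $\lambda^{1-g}\ge\Delta$. Shrink $\xi_j$ until this distance equals $\Delta$. Let $\nu_j\in A^{\tau_j}O_{j+1}$ be the unit vector orthogonal to $A^{\tau_j}O_j$ with $\nu_j\cdot A^{\tau_j}\xi_j=\Delta$.

For each $j<n_u$, subtract $\nu_j\cdot y^u_{\tau_j}$ from the last functional of $G_j$, and add $\nu_j\cdot A^{\tau_j-\tau_*}y^u_{\tau_*}$ to the last functional of $G_{n_u}$. On a sequence of effort $\gamma$, these two quantities differ by at most $\gamma/(1-\lambda)$. Thus (a) holds for the present list.

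For a functional of $G_j$, take the marginal sequence from Step 1, or zero if the functional is the last of $G_j$. If $j<n_u$, add the unstable sequence that is $0$ before $\sigma_j$ and equals $A^t\xi_j$ from $\sigma_j$ on. This sequence has effort at most $1$ and subtracts $\Delta$ from the last functional of $G_j$. It does not affect earlier blocks, and it is orthogonal to $\nu_p$ at time $\tau_p$ for $j<p<n_u$. Thus (b) holds for the present list.

*Step 3: Unused directions.* The present functionals have distinct times. At a time $t$ of $G_j$, the $E^h$-components of all witnesses lie in $A^tO_j$. The only exception is $t=\tau_j$ with $j<n_u$, where they lie in $A^tO_{j+1}$.

Let $v_1,\dots,v_d$ be an orthonormal basis of the orthogonal complement of this subspace in $E^h$. The functional $f$ at time $t$ vanishes on each $v_p$. Replace $f$ by the $d+1$ functionals
$$\Delta\,v_1\cdot y_t,\quad\dots,\quad\Delta\,v_d\cdot y_t,\quad f-\Delta\sum_pv_p\cdot y_t.$$
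The sum is unchanged. The old witnesses remain valid, with the last new functional in the role of $f$. To obtain a witness for $\Delta\,v_p\cdot y_t$, take the witness for $f$, or zero if $f$ is the final functional, and subtract $v_p$ at time $t$ only. This increases the effort by at most $1+|A|$.

The number of functionals is now $\sum_{j=0}^{n_u}2^c(h-j+1)-n_u=k^*$. ∎

## 5 Online Control Synthesis

By Theorem 4.1, when the system is fully actuated, $r=1$ and $k\ge k^*$, a fixed reserve completes the task from every state that the online algorithm visits. This section gives lower bounds for the other systems, for tasks that are satisfiable at the start. In each construction, the algorithm applies the input $0$ until it is too late. This is the minimum-norm choice suggested by Yu et al.

**Example 5.1.** Take the planar system from Example 5.1 of Yu et al., namely $x_{t+1}=x_t+u_t+w_t$ with $|u_t|\le1$ and $|w_t|\le0.1$. Let
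$$\varphi=\mathsf G_{[2,2]}(x^{(1)}\ge0.8)\wedge\mathsf G_{[2,2]}(x^{(2)}\ge0.8).$$
From $x_0=0$, the inputs $u_0=(0.5,0.5)$ and $u_1=(0.9,0.9)-x_1$ satisfy $\varphi$ robustly. The two tubes at time $1$ are $\{x^{(j)}\ge-0.1\}$, so $u_0=0$ is allowed. If $w_0=0$, the next input must have both coordinates at least $0.9$, and no such input lies in $U$. Hence the control set is empty, contrary to part (i) of their Theorem 5.1.

**Theorem 5.1.** *Let $\operatorname{rank}B<n$ and $k\ge1$. There is $\varepsilon>0$, depending on $A,B,U,k$, such that $\Lambda_k^{\rm on}(2n+k)=\infty$ whenever $W$ lies in the ball of radius $\varepsilon$ about the origin.*

*Proof.* Put $T=2n+k$, and first let $W=\{0\}$. Choose $\nu\ne0$ with $\nu^\top B=0$. By controllability, there is a least $d\le n-1$ with $\nu^\top A^dB\ne0$. Starting from $x_\tau=0$, the output $\nu^\top x_t$ is zero for $\tau\le t\le\tau+d$. Its later values can be prescribed one after another, using unconstrained inputs.

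Put $p_t=\nu^\top x_t/t$ for $t\ge1$. Since $\nu^\top B=0$,
$$p_{t+1}-p_t=g_t(x_t),\qquad\text{where}\quad g_t(x)=\frac{\nu^\top Ax}{t+1}-\frac{\nu^\top x}{t}.$$
For $\rho>0$, take one conjunct for each of the half-space requirements
$$g_t(x_t)\le\rho\quad(n\le t<T),\qquad p_T\ge T\rho.$$

For each $j\in[n,T]$, there is an input sequence that vanishes before time $j-n$ and, from $x_0=0$, gives $p_t=0$ for $t<j$ and $p_t=2T\rho$ for $j\le t\le T$. For small $\rho$, all these inputs lie in $U$. Sequence $j$ meets every requirement strictly, except the one on $g_{j-1}$.

Sequence $n$ therefore satisfies the whole task. Any $k$ requirements are met by one of the $k+1$ sequences with $j\ge2n$, and these stay at the origin up to time $n$. So the algorithm may apply $0$ until it reaches $x_n=0$. From there, the requirements on $g_t$ force $p_T\le(T-n)\rho<T\rho$, whatever inputs are used.

By strictness, the same finitely many input sequences work for all sufficiently small disturbances, also when started from a point of $W$ at a time at which their undisturbed state is $0$. The failure from $x_n=0$ persists because $0\in W$. ∎

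**Theorem 5.2.** *Let Assumption 2.1 hold and fix $k\ge1$. Then $\Lambda_k^{\rm on}(T)\gtrsim T^{r-1}$ for all large $T$, where the constant may also depend on $k$.*

*Proof.* We may assume $r\ge2$. Let $\zeta$ be an eigenvalue on the unit circle with a Jordan block of size $r$, and put $Z=\zeta^{-1}A-I$. Choose $e$ with $Z^re=0$ and $v=Z^{r-1}e\ne0$, taking $e$ real if $\zeta$ is real. The space $\mathcal E=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ is invariant under $A$, the powers of $A$ are bounded on it, and $|\operatorname{Re}(\zeta^tv)|\gtrsim1$ for all $t$.

Let $\nabla$ be the forward difference. For a real sequence $p$, define
$$y_t=\operatorname{Re}\Bigl(\zeta^t\sum_{j=0}^{r-1}(\nabla^jp)_t\,Z^{r-1-j}e\Bigr).$$
Telescoping gives $y_{t+1}-Ay_t=(\nabla^rp)_t\operatorname{Re}(\zeta^{t+1}e)$.

Put $L=2\lfloor T/(2k+4)\rfloor$ and $T'=(k+2)L\le T$, and assume $L\ge2r$. Let $Q=\rho L^r$ for a small constant $\rho>0$. Impose the constraints
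$$y_t\in\mathcal E\quad(t\text{ even},\ L<t\le T'),\qquad y_{T'}=Q\operatorname{Re}(\zeta^{T'}v).$$

Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le j\le k+1$, take $p_t=Q\,\psi\bigl((t-jL-r)/(L-r)\bigr)$. For small $\rho$, the resulting sequence $y$ has effort at most $\delta$. It is zero up to time $jL$ and equals $Q\operatorname{Re}(\zeta^tv)$ from time $(j+1)L$ on. Hence it meets all constraints outside the open interval $(jL,(j+1)L)$.

The choice $j=0$ meets all constraints. Any $k$ constraints are met by one of the choices $j\ge1$. By Lemma 2.1(ii), the task is robustly satisfiable from $0$, and with zero disturbance the algorithm may stay at $0$ up to time $L$.

Now let a sequence from $y_L=0$ meet all constraints with effort $\gamma$. For even $t$ with $L\le t<T'$, the vector $y_{t+2}-A^2y_t$ lies in $\mathcal E$ and has norm $\lesssim\gamma$. Thus $Q\lesssim|y_{T'}|\lesssim\gamma T$, which gives $\gamma\gtrsim T^{r-1}$. Lemma 2.1(i) completes the proof. ∎

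Theorems 4.1, 4.2, 5.1 and 5.2 together give the classification.

**Corollary 5.1.** *For a controllable system (1) with $W=\{0\}$, the following are equivalent.*

1. *$\Lambda_k$ is bounded for some $k$.*
2. *$\Lambda_k^{\rm on}$ is bounded for some $k$.*
3. *$\operatorname{rank}B=n$, and every eigenvalue of $A$ on the unit circle is semisimple.*

*In that case, $\Lambda_k$ is bounded exactly when $k\ge k^*$. The same conclusions hold for nonzero $W$ under Assumption 2.1.*

**Remark 5.1.** The order $k^*$ is optimal for the root tube and sufficient for the online algorithm. The latter starts from a satisfiable state, so its least order may be smaller. We do not determine it.

## 6 Case Studies

### 6.1 The linear models of Yu et al.

The planar integrator of Example 5.1 satisfies Assumption 2.1 and has $k^*=4$. Tubes for all triples of conjuncts therefore give a root with unbounded reserve, and tubes for all quadruples give a root with bounded reserve.

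The overtaking model in Section 6.1 of Yu et al. is controllable, with three states and two inputs. By Theorem 5.1, its disturbance-free version has infinite online reserve at every order $k$, already at horizon $k+6$. This is a worst case over convex tasks, and does not concern the particular overtaking formulas simulated there.

### 6.2 Dependence on the spectrum

For $B=I$ and $W=\{0\}$, formula (2) gives the following least orders.

| $A$ | $k^*$ | value for $n=10$ |
|---|---|---|
| $0.99\,I$ | $n+1$ | 11 |
| $1.01\,I$ | $n(n+1)/2+1$ | 56 |
| $I$ | $2^n$ | 1024 |
| $\operatorname{diag}(1,\dots,1,2)$ | $3\cdot2^{n-1}-1$ | 1535 |

The last row exceeds $2^n$ already in the plane. Write the state as $(z,\eta)$, and choose $g$ with $2^{g-1}\ge\Delta$. Put $t_1=\Delta g$, $t_2=t_1+g$, $t_3=t_2+2\Delta g$ and $t_4=t_3+g$. The construction of Theorem 4.2 leads to the five constraints
$$\Delta\eta_{t_1}\ge0,\qquad-\frac{z_{t_1}}g-\Delta\eta_{t_1}\ge0,\qquad\frac{z_{t_2}}g-\eta_{t_2}\ge0,$$
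$$-\frac{z_{t_3}}g\ge0,\qquad\frac{z_{t_4}}g+2^{t_2-t_4}\eta_{t_4}\ge\Delta.$$
Any four can be met from the origin with an effort independent of $\Delta$. Adding all five shows that meeting them together requires effort at least $\Delta/3$.

## 7 Conclusion

For convex "always" tasks on controllable linear systems without disturbance, intersecting tubes of bounded order loses only a bounded factor in input exactly when the system is fully actuated and its marginal modes are semisimple. The least order for the root is given by (2). These tasks lie in the fragment of Yu et al., so the lower bounds also limit any extension to that fragment which treats conjunctions in this way. Two questions remain open: the least order for the online reserve, and the behaviour of underactuated systems under a fixed, large disturbance.
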